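# Outlier-Robust Optimal Transport Maps: Minimax Rates, Stability, and Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Huber $\varepsilon$-contamination, the outlier-robust Wasserstein distance $\mathsf W_2^\varepsilon$ of Nietert, Cummings, and Goldfeld recovers the distance between two boundedly supported distributions up to error $O(\sqrt\varepsilon)$. We determine how much of this guarantee survives when the goal is the optimal transport map. For a source with bounded density on a cube and an arbitrary bounded target, the minimax $L^2$ risk has order $\varepsilon^{1/2}$ on the line, $\varepsilon^{1/3}$ in the plane, and $\varepsilon^{1/4}$ in dimension four and above. In dimension three it is $o(\varepsilon^{1/4})$, but smaller than $\varepsilon^{1/4}$ by at most a factor of order $\sqrt{\log(1/\varepsilon)}$. The lower bounds come from cascades, in which moving mass $\varepsilon$ reroutes up to $\sqrt\varepsilon$ of the source. For densities that are also bounded away from zero, the worst-case risk has order $\sqrt{\varepsilon\log(1/\varepsilon)}$ in every dimension $d\ge2$. In all cases, a map read off from the optimal $\mathsf W_2^\varepsilon$ coupling is minimax optimal up to a constant.

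## 1 Introduction

Optimal transport (OT) compares two probability measures through the cheapest way of rearranging one into the other. For $\mu,\nu$ on $\mathbb R^d$, it produces a number,
$$\mathsf W_2(\mu,\nu):=\Big(\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi(x,y)\Big)^{1/2},$$
where $\Pi(\mu,\nu)$ denotes the couplings. When $\mu$ has a density, it also produces a map $T_{\mu\to\nu}$ that induces the optimal coupling (Brenier, 1991). Applications such as domain adaptation and multivariate quantiles rely on this map.

To protect OT against outliers, Nietert et al. (2022) allow an $\varepsilon$-fraction of each measure to be discarded. In terms of near couplings $\pi$ with marginals $\pi_1,\pi_2$, their robust distance is
$$\mathsf W_2^\varepsilon(\mu,\nu):=\min\Big\{\Big(\int|x-y|^2d\pi\Big)^{1/2}:\ \pi\in\mathcal P(\mathbb R^{2d}),\ (1-\varepsilon)\pi_1\le\mu,\ (1-\varepsilon)\pi_2\le\nu\Big\}.\tag{1}$$
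They show that this value estimates $\mathsf W_2$ from contaminated inputs, with an error that becomes $O(\sqrt\varepsilon)$ for bounded supports. They also show that minimizers of (1) converge along subsequences to an optimal coupling as $\varepsilon\to0$, without giving a rate. We ask how far the quantitative guarantee extends from the value of (1) to its minimizer.

### 1.1 Contributions

We show that, once $d\ge2$, no estimator of the map has worst-case error $O(\sqrt\varepsilon)$, and we find the rates that replace it. Throughout, the target is an arbitrary distribution on the unit ball and the loss is $L^2(\mu)$.

| Source density on $[0,1]^d$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Bounded above | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}$ | $\varepsilon^{1/4+o(1)}$ | $\varepsilon^{1/4}$ |
| Bounded above and below | $\varepsilon^{1/2}$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ |

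The obstruction is a *cascade*. An outlier takes over one piece of the source, the displaced target point takes over another, and so on. The possible length of a cascade is governed by the critical values of a $C^{1,1}$ function of $d-1$ variables. Sard's theorem holds for such functions in two variables and fails in three, which explains why $d=3$ is the borderline case.

### 1.2 Related Work

Robust estimation with (1) is developed further in Nietert et al. (2023). Nietert and Goldfeld (2025) obtain a contamination cost of order $\sqrt\varepsilon$ for maps under a weaker loss, which measures suboptimality and infeasibility. Our lower bounds rule out this rate for the $L^2$ loss. Breakdown points of OT maps are computed by Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024). González-Sanz et al. (2026) study the influence function for regular distributions.

Upper bounds for our problem follow from stability estimates in $\mathsf W_1$, which total variation dominates on bounded sets. Delalande and Mérigot (2023) proved stability with exponent $1/6$ for densities bounded above and below on a convex set. Mérigot later obtained exponent $1/4$ for all bounded, compactly supported densities (see Ruan, 2026; Wang and Wang, 2026). This exponent is sharp for $\mathsf W_1$ perturbations when $d\ge2$ (Letrouit, 2026), but a small $\mathsf W_1$ perturbation need not be a small contamination. To our knowledge, the available bounds for both rows of the table, when $d\ge 2$, were $\varepsilon^{1/2}$ from below and $\varepsilon^{1/4}$ from above.

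The closest work on total variation perturbations is by Bansil and Kitagawa (2020). For targets with $N$ atoms, they show that a perturbation of size $\varepsilon$ reroutes mass $O(N\varepsilon)$, and they give a one-dimensional example in which every cell shifts. Our Lemma 1 is a continuum form of their acyclic exchange graph. Our cascades differ from their example in that every step changes the destination by a constant distance. The underlying geometry is that of Whitney's (1935) counterexample to Sard's theorem and of Yomdin's (1983) bounds on near-critical values.

**Notation and Preliminaries.** Let $Q=[0,1]^d$, let $\mathbb B$ be the closed unit ball, and let $\lambda$ denote Lebesgue measure. We set $\mathrm{TV}(\nu,\nu'):=\sup_B|\nu(B)-\nu'(B)|$ and write $T_\#\mu$ for a pushforward. Let $\mathcal D_\kappa$ be the family of distributions on $Q$ with density at most $\kappa$, and $\mathcal D^+_\kappa$ the family with density in $[1/\kappa,\kappa]$. Constants hidden by $\lesssim,\gtrsim,\asymp$ depend only on $d$ and $\kappa$.

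A *potential* is a convex, 1-Lipschitz function on $\mathbb R^d$. We use the following classical facts.

- If $\mu\in\mathcal P(Q)$ has a density and $\nu\in\mathcal P(\mathbb B)$, then $T_{\mu\to\nu}$ is the $\mu$-a.e. unique gradient of a potential that pushes $\mu$ to $\nu$ (Brenier, 1991).
- An optimal coupling of finite quadratic cost has cyclically monotone support (Villani, 2009, Theorem 5.10).
- A cyclically monotone subset of $\mathbb R^d\times\mathbb B$ lies in the subdifferential of a potential, by the construction of Rockafellar (1966).
- The critical values of a function on $\mathbb R^2$ with Lipschitz gradient form a null set (Bates, 1993).

## 2 Robust Estimation of OT Maps

We work in the population-limit model of Nietert et al. (2022). The estimator observes $\tilde\mu\in\mathcal B_\varepsilon(\mu):=(1-\varepsilon)\mu+\varepsilon\mathcal P(\mathbb R^d)$ and $\tilde\nu\in\mathcal B_\varepsilon(\nu)$, and returns a map. For a family $\mathcal D$ of absolutely continuous distributions on $Q$, the minimax risk is
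$$R(\mathcal D,\varepsilon):=\inf_{\hat T}\ \sup_{\mu\in\mathcal D,\ \nu\in\mathcal P(\mathbb B)}\ \sup_{\tilde\mu\in\mathcal B_\varepsilon(\mu),\ \tilde\nu\in\mathcal B_\varepsilon(\nu)}\big\|\hat T(\tilde\mu,\tilde\nu)-T_{\mu\to\nu}\big\|_{L^2(\mu)}.$$
We assume $0<\varepsilon\le1/4$ throughout.

**Theorem 1 (Bounded densities).** *Fix $\kappa>1$. Then*
$$R(\mathcal D_\kappa,\varepsilon)\asymp\begin{cases}\varepsilon^{1/2},&d=1,\\ \varepsilon^{1/3},&d=2,\\ \varepsilon^{1/4},&d\ge4.\end{cases}$$
*For $d=3$, we have $R(\mathcal D_\kappa,\varepsilon)\gtrsim\varepsilon^{1/4}/\sqrt{\log(1/\varepsilon)}$, while $R(\mathcal D_\kappa,\varepsilon)=o(\varepsilon^{1/4})$ as $\varepsilon\to0$.*

The exponents are unchanged for a suitable source that is known to the estimator and does not depend on $\varepsilon$.

**Corollary 1 (A single source).** *For $d\ge2$ and $\kappa>1$, there is a subset of $Q$ whose uniform distribution $\mu$ belongs to $\mathcal D_\kappa$ and satisfies*
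$$R(\{\mu\},\varepsilon)\gtrsim\varepsilon^{1/\min\{d+1,4\}}\big/\log^{d+1}(1/\varepsilon)\qquad\text{for all }\varepsilon.$$

A lower bound on the density removes the polynomial loss, but a logarithmic one remains.

**Theorem 2 (Two-sided density bounds).** *For every $\kappa\ge1$, we have $R(\mathcal D_\kappa^+,\varepsilon)\lesssim\sqrt{\varepsilon\log(1/\varepsilon)}$. Conversely, there is an absolute constant $\kappa_0$ such that, for each $d\ge2$, a single $\mu\in\mathcal D^+_{\kappa_0}$ satisfies $R(\{\mu\},\varepsilon)\gtrsim\sqrt{\varepsilon\log(1/\varepsilon)}$ for all $\varepsilon$.*

One estimator achieves all of these upper bounds. Let $\pi$ be optimal for $\mathsf W_2^\varepsilon(\tilde\mu,\tilde\nu)$, take any potential $\hat\varphi$ whose subdifferential contains $\operatorname{supp}(\pi)\cap(\mathbb R^d\times\mathbb B)$, and set $\hat T_\varepsilon:=\nabla\hat\varphi$.

Following Donoho and Liu (1988), we analyze it through a modulus of continuity. Given potentials $\varphi_0,\varphi_1$, write $T_i=\nabla\varphi_i$ and $\nu_i=(T_i)_\#\mu$. We call $(\mu,\varphi_0,\varphi_1)$ an *$\varepsilon$-perturbation* if $\mathrm{TV}(\nu_0,\nu_1)\le\varepsilon$. Let $\mathfrak m(\mathcal D,\varepsilon)$ be the supremum of $\|T_0-T_1\|_{L^2(\mu)}$ over $\varepsilon$-perturbations with $\mu\in\mathcal D$.

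**Proposition 1 (Optimality of the robust coupling).** *For every $\mathcal D$,*
$$\tfrac12\mathfrak m(\mathcal D,\varepsilon)\le R(\mathcal D,\varepsilon)\le3\,\mathfrak m(\mathcal D,\varepsilon),$$
*and $\hat T_\varepsilon$ achieves the upper bound. Moreover, $\mathrm{TV}\big(\pi,(\mathrm{Id},\hat T_\varepsilon)_\#\mu\big)\le3\varepsilon$.*

The proof is in Appendix A.2. Sections 3 and 4 bound the modulus, and Appendix A.7 deduces the results above.

**Remark 1 (Convergence of couplings).** On uncontaminated inputs, $\pi$ is supported in $Q\times\mathbb B$. Proposition 1 then places it within $\mathsf W_2$-distance $O(\sqrt\varepsilon+\mathfrak m(\{\mu\},\varepsilon))$ of the optimal coupling. This gives a rate for the convergence proved by Nietert et al. (2022). We claim sharpness only for contaminated inputs.

**Remark 2 (Qualitative regularity).** Changing $\mu$ by $\varepsilon$ in total variation turns an $\varepsilon$-perturbation into a $3\varepsilon$-perturbation, and changes the squared error by at most $4\varepsilon$. Theorem 1 therefore remains true for the members of $\mathcal D_\kappa$ with smooth, strictly positive densities.

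## 3 Stability under Contamination

Fix an $\varepsilon$-perturbation, and let $\psi_i(y):=\max_{x\in Q}\{x\cdot y-\varphi_i(x)\}$. Define
$$u:=\varphi_0-\varphi_1,\qquad v:=\psi_1-\psi_0,\qquad u_+:=v\circ T_0,\qquad u_-:=v\circ T_1.$$
Rerouted mass always moves downhill in $v$, and only mass $\varepsilon$ can cross any given level.

**Lemma 1 (Level crossings).** *We have $u_-\le u\le u_+$ a.e. on $Q$, and $\mu(u_-\le s<u_+)\le\varepsilon$ for every $s\in\mathbb R$.*

A long cascade must therefore use many different levels. In low dimensions, few levels are available.

**Proposition 2 (Rerouted mass).** *For every $\varepsilon$-perturbation with $\mu\in\mathcal D_\kappa$ and every $0<t\le2$, the following hold.*

1. *$\mu(|T_0-T_1|\ge t)\lesssim\sqrt\varepsilon/t$.*
2. *If $d=2$, then $\mu(|T_0-T_1|\ge t)\lesssim(\sqrt\varepsilon/t)^{4/3}$.*
3. *If $d=3$ and $t$ is fixed, then $\mu(|T_0-T_1|\ge t)=o(\sqrt\varepsilon)$, uniformly over such perturbations.*

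Part 1 recovers the known exponent $1/4$. For the other parts, Appendix A.3 shows that each step of a cascade forces a smoothed version of $u$ to be nearly constant on a tube. Steps at different levels have disjoint tubes, so they can be counted by volume.

When the density is bounded below, Lemma 1 controls Lebesgue measure and can be used along lines. This leads to the next estimate, proved in Appendix A.4.

**Proposition 3 (Near-Lipschitz stability).** *Every $\varepsilon$-perturbation with $\mu\in\mathcal D_\kappa^+$ satisfies $\|T_0-T_1\|_{L^1(\mu)}\lesssim\varepsilon\log(1/\varepsilon)$.*

## 4 Cascades

### 4.1 Bounded Densities

**Proposition 4 (Polynomial cascades).** *Let $d\ge2$ and $n\ge1$. There exist potentials $\varphi_0,\varphi_1$ that agree outside $\mathbb B$, disjoint open sets $A_0,\dots,A_{N-1}\subset\mathbb B$ of a common volume $\theta_n$, and points $y_0,\dots,y_N$ with $|y_i-y_{i+1}|\gtrsim1$, such that*
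$$\nabla\varphi_0=y_i\quad\text{and}\quad\nabla\varphi_1=y_{i+1}\qquad\text{on }A_i.$$
*The volumes satisfy*
$$(\theta_n,\ N\theta_n)\asymp\begin{cases}(2^{-3n},\ 2^{-2n}),&d=2,\\(2^{-4n}n^{-6},\ 2^{-2n}n^{-4}),&d=3,\\(2^{-8n},\ 2^{-4n}),&d\ge4.\end{cases}$$

The two pushforwards of $\lambda|_{\bigcup_iA_i}$ differ only by moving mass $\theta_n$ from $y_0$ to $y_N$, yet mass $N\theta_n$ is rerouted.

In the construction (Appendix A.5), the first coordinate of $y_i$ alternates in sign. The other coordinates follow a lattice path along which the number of steps between two points is controlled by their squared distance. This condition keeps both assignments optimal. For $d\ge3$, the path is a Hilbert curve with gaps inserted at every scale.

### 4.2 Densities Bounded Away from Zero

The preceding cascade is insulated by empty space. When the density is bounded below, mass can leak through every cell boundary.

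**Proposition 5 (Logarithmic cascades).** *There is an absolute constant $\kappa_0$ such that, for each $d\ge2$, some $\mu\in\mathcal D^+_{\kappa_0}$ admits, for every $\varepsilon$, an $\varepsilon$-perturbation with*
$$\mu(|T_0-T_1|\ge3/8)\gtrsim\varepsilon\log(1/\varepsilon).$$

Appendix A.6 uses a self-similar cell diagram organized in layers. The perturbation moves comparable amounts of mass in both directions between consecutive layers, so a bounded change of density cancels the leakage exactly. This is related in spirit to the sensitivity of random walks to bounded changes of conductances (Ding and Peres, 2013).

## 5 Summary and Concluding Remarks

The coupling that defines $\mathsf W_2^\varepsilon$ yields a minimax optimal robust estimate of the OT map. For $d\ge2$, however, the map is harder to recover than the distance. The loss is polynomial for bounded densities and logarithmic under two-sided bounds.

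One gap remains in Theorem 1. For $d=3$, we show that the correction to $\varepsilon^{1/4}$ is unbounded and at most of order $\sqrt{\log(1/\varepsilon)}$, but we do not identify it. The constant $\kappa_0$ in Theorem 2 is large, and our construction does not decide whether the logarithm appears for densities arbitrarily close to uniform. Finite-sample rates and costs $|x-y|^p$ with $p\ne2$ are natural next steps.

## A Proofs of Main Results

### A.1 Preliminary Results

In the setting of Section 3, replace $\varphi_i$ by $\max_{y\in\mathbb B}\{x\cdot y-\psi_i(y)\}$. This is a potential that agrees with $\varphi_i$ on $Q$. We then have
$$\varphi_i(x)+\psi_i(y)\ge x\cdot y\qquad(x\in\mathbb R^d,\ y\in\mathbb B),\tag{2}$$
with equality for $x\in Q$ and $y=T_i(x)$. We discard the null set on which either gradient fails to exist.

*Proof of Lemma 1.* The equality case of (2) gives
$$\begin{aligned}u_+(x)-u(x)&=\varphi_1(x)+\psi_1(T_0x)-x\cdot T_0x,\\ u(x)-u_-(x)&=\varphi_0(x)+\psi_0(T_1x)-x\cdot T_1x,\end{aligned}\tag{3}$$
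and both right-hand sides are nonnegative. Hence
$$\mu(u_-\le s<u_+)=\mu(u_+>s)-\mu(u_->s)=\nu_0(v>s)-\nu_1(v>s)\le\varepsilon.\qquad\square$$

Write $D:=u_+-u_-$. Integrating Lemma 1 over $s$ in an open set $O\subset\mathbb R$ gives
$$\int_{\{[u_-,u_+]\subset O\}}D\,d\mu\le\varepsilon\,\lambda(O).\tag{4}$$
Each $\psi_i$ is $\sqrt d$-Lipschitz, so $v(\mathbb B)$ is an interval of length $O(1)$. In particular, $D\lesssim1$ and $\int D\,d\mu\lesssim\varepsilon$.

### A.2 Proof of Proposition 1

For an $\varepsilon$-perturbation, the normalization of $\nu_0\vee\nu_1$ lies in $\mathcal B_\varepsilon(\nu_0)\cap\mathcal B_\varepsilon(\nu_1)$. An estimator given this measure and $\tilde\mu=\mu$ has error at least $\frac12\|T_0-T_1\|_{L^2(\mu)}$ for one of the two targets. This proves the lower bound.

For the upper bound, the feasible set for $\mathsf W_2^\varepsilon(\tilde\mu,\tilde\nu)$ is weakly compact and contains the clean optimal coupling. The cost is lower semicontinuous, so a minimizer $\pi$ exists and has finite cost. It is optimal between its own marginals, so $\hat\varphi$ exists.

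Since $(1-\varepsilon)\pi_1\le\tilde\mu$, the measure $\pi_1\wedge\mu$ has mass at least $1-\varepsilon/(1-\varepsilon)$. The same holds for $\pi_2\wedge\nu$. Let $f$ and $g$ be the $[0,1]$-valued densities of these measures with respect to $\pi_1$ and $\pi_2$, and set $d\pi'=f(x)g(y)\,d\pi$. As $fg\ge f+g-1$, the measure $\pi'$ has mass at least $1-3\varepsilon$. Its marginals are dominated by $\mu$ and $\nu$.

Thus $\pi'$ is concentrated on $\partial\hat\varphi$ and has an absolutely continuous first marginal, so it is concentrated on the graph of $\hat T_\varepsilon$. Both $\pi$ and $(\mathrm{Id},\hat T_\varepsilon)_\#\mu$ dominate $\pi'$, which proves the last claim. Likewise, both $\nu$ and $(\hat T_\varepsilon)_\#\mu$ dominate $\pi_2'$. The error of $\hat T_\varepsilon$ is therefore at most $\mathfrak m(\mathcal D,3\varepsilon)$.

Finally, dividing the segment between two targets into three equal parts shows that $\mathfrak m(\mathcal D,3\varepsilon)\le3\,\mathfrak m(\mathcal D,\varepsilon)$. $\square$

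### A.3 Proof of Proposition 2

Call $y$ a *$\delta$-subgradient* of $\varphi$ at $x$ if $\varphi(x')\ge\varphi(x)+y\cdot(x'-x)-\delta$ for all $x'\in\mathbb R^d$. Let
$$E(t,\delta):=\{x\in Q:\ |T_0x-T_1x|\ge t,\ D(x)\le\delta\}.$$
By (2), (3), and convexity, for $x\in E(t,\delta)$ every point of the segment $[T_0x,T_1x]$ is a $\delta$-subgradient of both potentials at $x$.

**Part 1.** We first show that
$$\lambda(E(t,\delta))\lesssim\delta/t^2.\tag{5}$$
This is a variant of the singular set estimate of Carlier et al. (2025). Put $h=3\sqrt d\,\delta/t$. For $x\in E(t,\delta)$, some coordinate $k$ of $T_0x-T_1x$ has magnitude at least $t/\sqrt d$. The subgradient inequalities then give
$$\varphi_0(x+he_k)+\varphi_0(x-he_k)-2\varphi_0(x)\ge ht/\sqrt d-2\delta=\delta.$$
Since $\varphi_0$ is convex and 1-Lipschitz, the left side is nonnegative and has integral at most $2h^2$ on each line parallel to $e_k$. Markov's inequality gives $\lambda(E(t,\delta))\le2dh^2/\delta$, which is (5).

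Combining (5) with $\int D\,d\mu\lesssim\varepsilon$, we get $\mu(|T_0-T_1|\ge t)\lesssim\delta/t^2+\varepsilon/\delta$. Take $\delta=t\sqrt\varepsilon$.

**Smoothing.** Consider the Moreau envelopes $F_i(z):=\min_{x'}\{\varphi_i(x')+\frac12|z-x'|^2\}$, which have Lipschitz gradients, and set $U:=F_0-F_1$. Suppose $y$ is a $\delta$-subgradient of both potentials at $x$, and let $z=x+y+e$. Choosing $x'=x$ bounds $F_i(z)$ from above, and the subgradient inequality bounds it from below:
$$-\delta-\tfrac12|e|^2\le F_i(z)-\varphi_i(x)-\tfrac12|y+e|^2\le0.$$
Consequently,
$$|U(x+y+e)-u(x)|\le\delta+\tfrac12|e|^2.\tag{6}$$

**Part 2.** Let $d=2$ and $\delta\lesssim1$. For $x\in E(t,\delta)$, (6) shows that $|U-u(x)|\le3\delta/2$ on the tube
$$x+[T_0x,T_1x]+\sqrt\delta\,\mathbb B.$$
These tubes have area at least $t\sqrt\delta$ and lie in a fixed ball. Points whose $u$-values differ by at least $4\delta$ have disjoint tubes. Hence $u(E(t,\delta))$ is covered by $O(1/(t\sqrt\delta))$ open intervals of length $8\delta$.

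For each such interval $J$, applying (4) to its $\delta$-neighborhood gives $\mu(u\in J,\ \delta/2<D\le\delta)\le20\varepsilon$. Therefore
$$\mu\big(E(t,\delta)\setminus E(t,\delta/2)\big)\lesssim\frac{\varepsilon}{t\sqrt\delta}.$$
Sum over $\delta=2\delta_0,4\delta_0,\dots$, stopping once $\delta\ge\sup D$, and apply (5) at $\delta_0$. This yields
$$\mu(|T_0-T_1|\ge t)\lesssim\frac{\delta_0}{t^2}+\frac{\varepsilon}{t\sqrt{\delta_0}}.$$
Take $\delta_0=(\varepsilon t)^{2/3}$.

**Part 3.** Let $d=3$, and take $\varepsilon_n$-perturbations $(\mu_n,\varphi_{0,n},\varphi_{1,n})$ with $\varepsilon_n\to0$. It suffices to prove the claim along a subsequence. After adding constants, we may assume that $\varphi_{i,n}$ converges locally uniformly to a potential $\varphi_i$. Define $u$ and $U$ from the limits, and let
$$\Sigma:=\{u(x):x\in Q,\ \operatorname{diam}(\partial\varphi_0(x)\cap\partial\varphi_1(x))\ge t\}.$$

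By (6) with $\delta=0$, each value in $\Sigma$ is taken by $U$ on a nondegenerate segment of critical points. Such a segment meets one of the countably many planes $\{z_k=q\}$ with $q\in\mathbb Q$. The value is then a critical value of the restriction of $U$ to that plane. By Bates's theorem, $\lambda(\Sigma)=0$.

Fix $\gamma>0$ and an open set $O\supset\Sigma$ with $\lambda(O)\le\gamma$. There is $\delta_*>0$ such that, for all large $n$, every $x\in E_n(t,\delta_*)$ satisfies $[u_{-,n}(x),u_{+,n}(x)]\subset O$. Otherwise, we could choose violating points with $n\to\infty$ and $D_n\to0$, such that the points and both gradients converge. The limiting gradients would be common subgradients at distance at least $t$. The intervals would then shrink to a point of $\Sigma\subset O$, a contradiction.

Now (4) gives $\int_{E_n(t,\delta_*)}D_n\,d\mu_n\le\gamma\varepsilon_n$. Splitting according to the size of $D_n$, we obtain
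$$\mu_n(|T_{0,n}-T_{1,n}|\ge t)\lesssim\frac{\delta}{t^2}+\frac{\gamma\varepsilon_n}{\delta}+\frac{\varepsilon_n}{\delta_*}.$$
Take $\delta=t\sqrt{\gamma\varepsilon_n}$ and divide by $\sqrt{\varepsilon_n}$. Letting $n\to\infty$ and then $\gamma\to0$ completes the proof. $\square$

### A.4 Proof of Proposition 3

**Lemma 2 (One-dimensional estimate).** *Let $f_0,f_1$ be convex and 1-Lipschitz on $[0,1]$. Set $g_i(s)=\max_{x\in[0,1]}\{sx-f_i(x)\}$, $f=f_0-f_1$, and $V=g_1-g_0$. If $H\in C^1(\mathbb R)$ is increasing and $W'=(H')^2$, then*
$$\Big(\int_0^1|(H\circ f)'|\,dx\Big)^2\le2\int_0^1\big[W(V(f_0'))-W(V(f_1'))\big]\,dx.$$

*Proof.* On $[0,1]\times[-1,1]$, let $\sigma(x,s)=\mathbf 1\{s<f_0'(x)\}-\mathbf 1\{s<f_1'(x)\}$. Since $f_i'$ and $g_i'$ are generalized inverses, $\int\sigma\,ds=f'(x)$ and $\int\sigma\,dx=V'(s)$ almost everywhere. The integral on the right therefore equals
$$\iint(W\circ V)'(s)\,\sigma(x,s)\,ds\,dx=\int_{-1}^1|(H\circ V)'|^2ds.$$
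By Cauchy–Schwarz, it remains to show that $H\circ f$ and $H\circ V$ have the same total variation.

The completed graphs of $f_0'$ and $f_1'$ are continuous monotone curves from $(0,-1)$ to $(1,1)$. Parametrize both by $x+s$. They differ on countably many open parameter intervals, each joining two common points $(x',s')$ and $(x'',s'')$.

Up to null sets, $\sigma$ has one sign on each rectangle $[x',x'']\times[s',s'']$ and vanishes outside these rectangles, whose projections do not overlap. Thus $f$ is monotone on each $[x',x'']$, $V$ is monotone on each $[s',s'']$, and their derivatives vanish a.e. elsewhere. At a common point, $f_i(x)+g_i(s)=xs$ for both $i$, so $f(x)=V(s)$. Both total variations therefore equal $\sum|H(f(x''))-H(f(x'))|$. $\square$

Take $H(s)=\operatorname{sign}(s)\big(\sqrt{|s|+\varepsilon}-\sqrt\varepsilon\big)$. Add a constant to $\varphi_0$ so that $G:=H\circ u$ has integral zero over $Q$. Then $u$ vanishes somewhere in $Q$, so $|u_\pm|\le C$ for a constant $C$.

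Apply Lemma 2 to the restrictions of $\varphi_0,\varphi_1$ to a segment crossing $Q$ in direction $e_k$. The two gaps in (3) are maxima over $Q$, and their one-dimensional versions are the same maxima over the segment. Hence $V(f_0')\le u_+$ and $V(f_1')\ge u_-$. Put $S_k:=\int_0^1|\partial_kG|\,dx_k$. With norms taken in $L^2(Q)$, Lemma 1 and the density lower bound give
$$\|S_k\|^2\le2\int_Q\big[W(u_+)-W(u_-)\big]\,dx\le2\kappa\varepsilon\int_{-C}^C(H')^2\lesssim\varepsilon\log(1/\varepsilon).$$

Let $P_k$ denote averaging over the $k$th coordinate. These operators are contractions, $P_1\cdots P_dG=0$, and $|G-P_kG|\le S_k$. Telescoping gives $\|G\|\le\sum_k\|S_k\|$.

Finally, $|\partial_ku|=2(|G|+\sqrt\varepsilon)|\partial_kG|$. Moreover $|G|\le|P_kG|+S_k$, and this bound does not depend on $x_k$. Therefore
$$\int_Q|\partial_ku|\,dx\le2\big(\|G\|+\|S_k\|+\sqrt\varepsilon\big)\|S_k\|\lesssim\varepsilon\log(1/\varepsilon).$$
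Sum over $k$ and use $\mu\le\kappa\lambda$. $\square$

### A.5 Proof of Proposition 4

Let $k=\min\{d-1,3\}$ and $L=2^n$. Set $\Lambda=1$, $n^2$, or $L$ according as $k=1$, $2$, or $3$.

**Lemma 3 (Separated paths).** *There is a self-avoiding nearest-neighbor path $(w_i)$ in $\{0,\dots,3L\}^k$, with at least $L^k$ vertices, such that*
$$|i-j|\le343\,\Lambda\,|w_i-w_j|^2\qquad\text{for all }i,j.\tag{7}$$

*Proof.* For $k=1$, take a straight path. Otherwise, start with a discrete Hilbert curve (Sagan, 1994, Chapter 2). This is a nearest-neighbor path that visits each point of $\{0,\dots,L-1\}^k$ once and visits the points of every dyadic subcube consecutively.

For $0\le l<n$, let $G_l=\lceil(2^{kl}/\Lambda)^{1/2}\rceil$. Define $g(0)=0$ and $g(a)-g(a-1)=G_l$, where $2^l$ is the largest power of two dividing $a$. Apply $g$ to each coordinate of the Hilbert curve, and subdivide each stretched edge into unit steps. The resulting path is self-avoiding. A dyadic cube of side $2^l$ is mapped into a box of side
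$$\sum_{i<l}2^{l-1-i}G_i\le2^{l-1}\Big(2+\sum_{i<n}\big(2^{(k-2)i}/\Lambda\big)^{1/2}\Big)\le3\cdot2^l.$$

We prove (7) within the subpath of each dyadic cube, by induction on its side. Side 1 is trivial. For side $2^{l+1}$, the subpath has at most $(7\cdot2^l)^k\le343\Lambda G_l^2$ vertices. So (7) holds whenever $|w_i-w_j|\ge G_l$.

This subpath consists of the subpaths of the $2^k$ children, joined by straight links of length $G_l$. Identify the children with vertices of $[0,1]^k$ and the links with edges. If the vertex or edge containing $w_i$ is disjoint from the one containing $w_j$, then some coordinate equals 0 on one and 1 on the other. In that case $|w_i-w_j|\ge G_l$.

Otherwise, both points lie in the union of one child's subpath and its at most two links. Split the path between them into at most three pieces, at the points where it enters and leaves that child. Each piece satisfies (7), by induction or because it is straight. The links are mutually orthogonal, and each meets the child's box from outside, perpendicular to a face. Hence the displacements of the pieces have pairwise nonnegative inner products. Their squared lengths sum to at most $|w_i-w_j|^2$, which gives (7). $\square$

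Let $M=16\Lambda$, and let $z_0,\dots,z_N$ be the path $(Mw_i)$ traversed in unit steps. Then $N\asymp L^kM$. We call the edges of $(Mw_i)$, which have length $M$, *long edges*.

**Lemma 4 (Boxes along the path).** *There are an absolute constant $c\in(0,1]$ and open boxes $B_0,\dots,B_{N-1}\subset\mathbb R^k$, of a common volume $\asymp M^{k-1}$, with the following properties. For $x\in B_i$, we have $|x-z_i|\le M$ and $\big||x-z_i|^2-|x-z_{i+1}|^2\big|\le1$. Moreover,*
$$|x-z_j|^2-|x-z_{i'}|^2\ge c\,|j-i'|\qquad\text{for }i'\in\{i,i+1\},\ j\notin\{i,i+1\}.\tag{8}$$

*Proof.* Let $m$ be the midpoint of $[z_i,z_{i+1}]$ and let $E$ be the long edge containing it. Let $o$ be an endpoint of $E$ nearest to $m$, and let $E'$ be the other long edge at $o$, if there is one.

Let $B_i$ consist of the points $x=p+q$, where $p\in E$ satisfies $|p-m|<1/8$, and $q\perp E$ ranges over an open $(k-1)$-dimensional cube of side $M/16$ with a corner at the origin. Choose the orthant of this cube so that $q\cdot(z-o)\le0$ for all $z\in E'$. For $k=1$, take $q=0$. Only (8) needs proof.

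Suppose first that $z_j\in E\cup E'$. By the choice of orthant, the left side of (8) is at least $|p-z_j|^2-|p-z_{i'}|^2$. Since $|p-z_j|\ge1$ and $|p-z_{i'}|\le5/8$, this is at least $\frac12|p-z_j|^2$. The two edges are collinear or perpendicular, so $|j-i'|\le\sqrt2|p-z_j|+1\le3|p-z_j|^2$.

Otherwise, $z_j$ lies on a long edge that does not contain $o$, so $r:=|m-z_j|\ge M/2$. Both $|x-m|$ and $|x-z_{i'}|$ are at most $M/6\le r/3$. The left side of (8) is therefore at least $r^2/3$. The endpoints of this long edge are within $4r$ of $o$, so (7) gives
$$|j-i'|\le M\big(343\Lambda(4r/M)^2+2\big)\le Cr^2$$
for an absolute constant $C$. $\square$

For $(s,x)\in\mathbb R\times\mathbb R^k$, define the affine functions
$$\ell_j(s,x):=(-1)^js+|x|^2-|x-z_j|^2,\qquad0\le j\le N,$$
and the sets
$$A_i:=\{(s,x):x\in B_i,\ 0<\ell_i-\ell_{i+1}<c/2\}.$$
Each $A_i$ has volume $(c/4)\lambda(B_i)$, and $|s|\le1$ on it.

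Fix a point of $A_i$ and an index $j\notin\{i,i+1\}$. Let $i'\in\{i,i+1\}$ have the same parity as $j$. By (8), $\ell_{i'}-\ell_j\ge c|j-i'|$. Hence, on $A_i$, the maximum of $\ell_j$ is attained only at $j=i$, and the maximum of $\ell_j+cj/2$ only at $j=i+1$. In particular, the sets $A_i$ are disjoint.

Let $h=1/(LM)$. Pass to the coordinates $(h^2s,hx)$ and multiply all the affine functions by $h^2$. If $d>4$, take the product of each $A_i$ with $(0,1)^{d-4}$. The slopes become $((-1)^j,2hz_j,0)$, so consecutive slopes are at distance at least 2. The slopes, the intercepts, and the sets $A_i$ are now bounded uniformly in $n$; for the intercepts, we use $h^2N\asymp L^{k-2}/M\lesssim1$. The volumes satisfy
$$\lambda(A_i)\asymp h^{k+2}M^{k-1}=L^{-k-2}M^{-3},\qquad N\lambda(A_i)\asymp(LM)^{-2},$$
which are the stated orders.

It remains to localize. Now write $x$ for a point of $\mathbb R^d$, and let $C_0$ bound the slopes, the intercepts, and $|x|$ on the $A_i$. Include the cone $2C_0|x|-C_1$ in both maxima, with $C_1$ so large that the cone lies below every affine function on $C_0\mathbb B$. The cone exceeds all of them outside some ball $C_2\mathbb B$ with $C_2\ge C_0$. Replacing each of the two maxima $f$ by $f(C_2\,\cdot)/(2C_0C_2)$, and each $A_i$ by $A_i/C_2$, completes the construction. $\square$

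### A.6 Proof of Proposition 5

We first work on the quadrant $(0,\infty)^2$. Constants in this proof are absolute.

**A self-similar diagram.** For integers $j,m$, put $p_m(t)=2\cdot16^m-16^{2m}t$ and
$$\ell_{j,m}(x):=2^{1-j}p_m(x_2)-4^{-j}x_1,\qquad r_{j,m}:=\eta\,8^{-j}16^m,$$
where $\eta\in(0,10^{-3}]$ is fixed below. The gradients of the $\ell_{j,m}$ are distinct. Our index set is
$$I=\{(j,m):j\ge0,\ j\equiv m\bmod2\},$$
and we call $j$ the *layer* of $(j,m)$. To *raise* an index $\iota$ means to replace $\ell_\iota$ by $\ell_\iota+r_\iota$.

The function $f=\sup_I\ell_\iota$ is positive on the quadrant, as one sees by taking $p_m(x_2)>0$ and $j$ large. Also, $\ell_{j,m}+r_{j,m}\le2^{1-j}(3\cdot16^m-16^{2m}x_2)$. Thus, whichever indices are raised, the supremum is locally a finite maximum and has an a.e. unique maximizer.

In the local coordinates $\xi=x_1/(2^j16^m)$ and $\tau=16^mx_2$, we have $dx=2^j\,d\xi\,d\tau$ and
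$$\ell_{j+a,m+b}(x)=2^{-j}16^m\,\ell_{a,b}(\xi,\tau),\qquad r_{j+a,m+b}=2^{-j}16^m\cdot4^{-j}r_{a,b}.\tag{9}$$

**Localization.** Let $C_\iota:=\{\ell_\iota+r_\iota\ge f\}$. This set contains every point at which $\iota$ is maximal, for any choice of raised indices.

On $C_{j,m}$, comparison with $(j,m\pm2)$ gives $2p_0(\tau)+\eta\ge2p_{\pm2}(\tau)$, and so $\frac1{200}\le\tau\le2-\frac1{200}$. Comparison with $(j+2,m)$ gives $\frac{15}{16}\xi\le\frac32(2-\tau)+\eta$. If $j\ge2$, comparison with $(j-2,m)$ gives $15\xi\ge6(2-\tau)-\eta$. Hence $C_{j,m}$ lies in the rectangle
$$R_{j,m}:=\big\{\tfrac1{200}\le\tau\le2,\ \ 0<\xi\le4,\ \text{ and }\xi\ge10^{-3}\text{ if }j\ge2\big\}.$$
This deduction uses only these comparisons and $x_1>0$.

If two such rectangles meet, then $|m-m'|\le2$ and $|j-j'|\le20$. Call two indices *nearby* if they differ by at most 20 in each coordinate.

Let $E_\iota:=C_\iota\cap\bigcup_{\iota'\ne\iota}C_{\iota'}$. By (9), in local coordinates $E_{j,m}$ lies in a bounded rectangle and in finitely many strips of the form $|\ell_{0,0}-\ell_{a,b}|\lesssim4^{-j}$, with $(a,b)\ne(0,0)$ and $|a|,|b|\le20$. Therefore
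$$\lambda(E_{j,m})\lesssim2^{-j}.\tag{10}$$

**Mass moves in both directions.** Let $\iota_0(x)$ be the maximizer when no index is raised, and $\iota_1(x)$ the maximizer when all are raised. We claim that, for small enough $\eta$ and all $(j,m)\in I$,
$$\begin{aligned}\lambda\big(\iota_0=(j,m),\ \iota_1=(j+1,m+1)\big)&\gtrsim2^{-j},\\ \lambda\big(\iota_0=(j+1,m-1),\ \iota_1=(j,m)\big)&\gtrsim2^{-j}.\end{aligned}\tag{11}$$

Fix $b\in\{-1,1\}$, and put $\tau_b=2/(1+16^b)$, $q=2-\tau_b>0$, and $\xi_b=4q/3$. The function $y\mapsto2y-y^2\tau_b$ is strictly concave and equals $q$ at $y=1$ and $y=16^b$. So $p_{b'}(\tau_b)\le q$ for all integers $b'$, with equality exactly for $b'\in\{0,b\}$. Similarly, $2^{1-a}-\frac43\,4^{-a}\le\frac23$, with equality exactly for $a\in\{0,1\}$. Among pairs with $a\equiv b'\bmod 2$, the value $\ell_{a,b'}(\xi_b,\tau_b)$ is therefore maximized exactly at $(0,0)$ and $(1,b)$.

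Choose a small disc around $(\xi_b,\tau_b)$, contained in $[10^{-3},4]\times[\frac1{200},2]$, on which these two functions exceed those of all other such pairs with $|a|,|b'|\le20$ by a fixed margin. Fix $\eta$ so that all the corresponding $r_{a,b'}$ are smaller than this margin, for both values of $b$. By (9) and localization, only $(j,m)$ and $(j+1,m+b)$ can be maximal on the image of the disc.

Since $r_{1,1}=2\eta>r_{0,0}=\eta>r_{1,-1}$, raising moves the line on which they tie by a distance $\asymp4^{-j}$ in local coordinates. It favors $(j+1,m+1)$ when $b=1$, and $(j,m)$ when $b=-1$. This proves (11).

**Balancing.** The area-preserving map $S(x)=(256x_1,x_2/256)$ shifts both $\iota_0$ and $\iota_1$ by $(0,2)$. Their layers $j_0(x)$ and $j_1(x)$ are thus $S$-invariant. Let $\mathcal F=\{1/256<x_2\le1\}$, a fundamental domain for $S$. For a bounded $S$-invariant weight $\rho$ and $j\ge0$, define the net flux
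$$\Phi_j(\rho):=\int_{\mathcal F}\big(\mathbf 1\{j_0\le j\}-\mathbf 1\{j_1\le j\}\big)\rho\,dx.$$
Localization and (10) give $|\Phi_j(1)|\lesssim2^{-j}$.

The invariant sets $\{j_0=j,\ j_1=j+1\}$ and $\{j_0=j+1,\ j_1=j\}$, for $j\ge0$, are pairwise disjoint. The two sets for a given $j$ contribute only to $\Phi_j$, with opposite signs. By (11), each meets $\mathcal F$ in area $\gtrsim2^{-j}$. Increasing the weight on one of them by a bounded amount therefore makes $\Phi_j$ vanish.

Doing so for every $j$ gives an invariant weight $1\le\rho\le\kappa_0$ with all fluxes zero. Since $\{\iota_i=(j,m)\}$ is a fundamental domain for $\{j_i=j\}$, we conclude that
$$\int_{\{\iota_0=\iota\}}\rho\,dx=\int_{\{\iota_1=\iota\}}\rho\,dx\qquad\text{for every }\iota\in I.\tag{12}$$

**Truncation.** For an integer $K\ge100$, raise only the indices in
$$J_K=\{(j,m)\in I:j\le K,\ K\le m\le2K\},$$
and let $\iota_*$ be the resulting maximizer. Put
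$$\Delta_\iota=\int\big(\mathbf 1\{\iota_*=\iota\}-\mathbf 1\{\iota_0=\iota\}\big)\rho\,dx.$$
By (10), $|\Delta_{j,m}|\lesssim2^{-j}$.

If no index nearby $\iota$ is raised, then $\iota_*=\iota_0$ on $C_\iota$. If all of them are raised, then $\iota_*=\iota_1$ on $C_\iota$. In both cases $\Delta_\iota=0$, using (12) in the second. Every remaining index has $m$ within 20 of $K$ or $2K$, or else has $|j-K|\le20$ and $0\le m\le3K$. Hence
$$\sum_\iota|\Delta_\iota|\lesssim1+K2^{-K}\lesssim1.\tag{13}$$
On the other hand, apply (11) with $j=0$ and each even $m\in[K+20,2K-20]$. This gives a set of area $\gtrsim K$ on which $\iota_0$ has layer 0 and $\iota_*$ has layer 1. On this set, the first coordinates of the two gradients differ by $3/4$.

Let $f_0$ and $f_1$ be the maxima over the finite set $\{(j,m)\in I:j\le3K,\ 0\le m\le3K\}$, before and after raising $J_K$. Let $Z=\bigcup_{\iota\in J_K}R_\iota$. All indices nearby $J_K$ are retained. By localization, the maximizers on $Z$ are still $\iota_0$ and $\iota_*$, while $f_0=f_1$ on $\{x_1>0\}\setminus Z$. Likewise, $\iota_0=\iota_*$ outside $Z$.

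**Placement.** Put $\theta=16^{-7K}$, and define on $\mathbb R^d$
$$\varphi_i(x):=\tfrac12\,\theta\,f_i(x_1/\theta,\ x_2-2^{-K}).$$
Both nonzero partial derivatives are at most $1/2$ in magnitude, so these are potentials. We have $Z\subset(0,4\cdot2^K16^{2K}]\times(0,2\cdot16^{-K}]$, so its image lies in the strip $(0,1]\times(2^{-K},2^{1-K}]$. These strips are disjoint for different $K$.

Let $\mu$ have density on $Q$ proportional to $\rho(16^{7K}x_1,\ x_2-2^{-K})$ when $(x_1,x_2)$ lies in the $K$th strip, for each $K\ge100$, and to 1 elsewhere. Then $\mu\in\mathcal D^+_{\kappa_0}$. By (13) and the observation following it, for every $K\ge100$,
$$\mathrm{TV}(\nu_0,\nu_1)\le C\,16^{-7K},\qquad\mu(|T_0-T_1|\ge3/8)\gtrsim K\,16^{-7K},$$
where $C\ge1$ is absolute. Choose the least $K\ge100$ with $C\,16^{-7K}\le\varepsilon$. Then $16^{-7K}\gtrsim\varepsilon$ and $K\gtrsim\log(1/\varepsilon)$. $\square$

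### A.7 Proofs of Theorems 1 and 2 and Corollary 1

By Proposition 1, it suffices to bound $\mathfrak m$.

*Theorem 1.* For $d=1$, both maps are monotone, so $\|T_0-T_1\|_{L^2(\mu)}=\mathsf W_2(\nu_0,\nu_1)\le2\sqrt\varepsilon$. The targets $\delta_0$ and $(1-\varepsilon)\delta_0+\varepsilon\delta_1$ give the matching lower bound for every source.

For $d\ge2$, the upper bounds follow by inserting Proposition 2 into
$$\|T_0-T_1\|_{L^2(\mu)}^2=\int_0^22t\,\mu(|T_0-T_1|\ge t)\,dt.$$
When $d=3$, we use part 3 and dominated convergence, with part 1 supplying the domination.

For the lower bounds, fix a ball $B=x_0+r\mathbb B\subset Q$ with $\lambda(B)\le1-1/\kappa$. Take the objects of Proposition 4, and let $\mu\in\mathcal D_\kappa$ be uniform on
$$(Q\setminus B)\cup\bigcup_i(x_0+rA_i).$$
Use the potentials $r\varphi_i((\cdot-x_0)/r)$. They agree outside $B$, and the contributions of the $A_i$ telescope:
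$$\nu_1-\nu_0=\mu(x_0+rA_0)\,(\delta_{y_N}-\delta_{y_0}).$$
Thus
$$\mathrm{TV}(\nu_0,\nu_1)\le\kappa r^d\theta_n,\qquad\|T_0-T_1\|^2_{L^2(\mu)}\gtrsim r^dN\theta_n.\tag{14}$$
Take the least $n$ with $\kappa r^d\theta_n\le\varepsilon$. Since $\theta_{n+1}\asymp\theta_n$, we have $\theta_n\asymp\varepsilon$ and $n\asymp\log(1/\varepsilon)$. Then $N\theta_n$ has order $\varepsilon^{2/3}$ for $d=2$, order $\sqrt\varepsilon/\log(1/\varepsilon)$ for $d=3$, and order $\sqrt\varepsilon$ for $d\ge4$. $\square$

*Corollary 1.* Choose disjoint balls in $Q$ with radii $r_n\asymp n^{-2}$ and total volume at most $1-1/\kappa$. Place the $n$th cascade in the $n$th ball. Let $\mu$ be uniform on the union of all the cascades and the part of $Q$ outside the balls.

The $n$th pair of potentials agrees outside its own ball, so (14) holds for every $n$ with $r=r_n$. For the least $n$ with $\kappa r_n^d\theta_n\le\varepsilon$, we have $\theta_n\gtrsim\varepsilon$ and $n\lesssim\log(1/\varepsilon)$. The squared error is then at least a constant times $n^{-2d-1}\varepsilon^{2/\min\{d+1,4\}}$. $\square$

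*Theorem 2.* The upper bound follows from Proposition 3 and $|T_0-T_1|^2\le2|T_0-T_1|$. The lower bound follows from Proposition 5. $\square$
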